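\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Combining Stochastic Bandits Is Equivalent to\\ Estimating the Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With full information, two learning algorithms can be merged into one that does almost as well as the better of them. Cutkosky, Das and Purohit asked whether any bandit setting allows the same. We characterize the settings that do, for stochastic contextual bandits in which the learner may also take a fallback action of known reward. Up to logarithmic factors, the additive overhead needed to combine arbitrary algorithms equals the regret needed to estimate the optimal value. A simple black-box combiner attains this overhead. Our main result is the converse, which holds even if the combiner is designed separately for each pair of algorithms, and which loses no factor depending on the size or dimension of the class of environments. It follows that for convex classes with polynomially many policies, the overhead is as large as the minimax regret of the whole class. In contrast, for a probit bandit with $d$-dimensional Gaussian contexts it is $\tilde\Theta(d^{1/4}\sqrt T)$, while learning costs $\sqrt{dT}$.
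\end{abstract}

\section{Introduction}

We consider stochastic contextual bandits. In each of $T$ rounds a learner picks a policy $x_t$, applies it to a random context, and collects a noisy reward with mean $r(x_t)$. If $r_\star$ is the mean reward of the best policy, its performance is measured by
\begin{align*}
\regret=\sum_{t=1}^T \big(r_\star-r(x_t)\big).
\end{align*}
Different algorithms suit different environments. Given base algorithms $\A_1,\dots,\A_N$, one would therefore like a \emph{combiner} that is always about as good as the best of them.

The standard combiners fall well short of this. Suppose the best base algorithm has regret $C_J\sqrt t$ after $t$ rounds. For a parameter $P\ge\sqrt T$ fixed in advance, CORRAL \cite{corral,smooth} and the meta-UCB method of Cutkosky, Das and Purohit \cite{cdp} give
\begin{align}
\regret\le\tilde O\big(NP+C_J^2T/P\big).\label{eqn:prior}
\end{align}
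Later balancing methods \cite{dynamic,datadriven} share the quadratic dependence on $C_J$. Trade-offs of this kind have been proved necessary, by separate constructions, for multi-armed bandits \cite{lattimore}, finite policy classes \cite{marinov} and linear bandits \cite{zhu}. The picture is much better with full information \cite{combining}, and the technique of \cite{combining} has been carried over to linear bandits with unconstrained actions \cite{rumi}. The paper \cite{cdp} closes by asking whether there are bandit settings where algorithms can be combined with little overhead. Concretely, we ask for which classes $\F$ of environments, and which $G$, \emph{every} pair of algorithms can be combined so that throughout $\F$,
\begin{align}
\E[\regret]\le 2\min_{i}\E[\regret(\A_i)]+G.\label{eqn:ideal}
\end{align}
One can always ignore the base algorithms and take $G$ to be the minimax regret of $\F$. The question is when $G$ can be smaller.

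In this paper we answer the question for problems that include a \emph{fallback}: an action with a known reward that reveals nothing about the other actions. A safe, uninformative action is central to the lower bounds of \cite{lattimore,marinov,zhu}. Let $\Gamma_T(\F)$ be the least overhead for which (\ref{eqn:ideal}) is possible whatever the fallback pays. Let $V_T(\F)$ be the least $H$ such that, for each $n\le T$, one can estimate $r_\star$ to accuracy $H/n$ using at most $n$ rounds and regret at most $H$. (Both are taken to be at least $\sqrt T$.) We prove that
\begin{align}
\Gamma_T(\F)=\tilde\Theta\big(V_T(\F)\big).\label{eqn:informal}
\end{align}
The hidden factor is a polynomial in $\log T$ and in the \emph{double} logarithm of the number of actions and outcomes. It does not depend on $\F$ or on the context space. The equivalence also holds away from this balanced point. In place of (\ref{eqn:prior}), the worst-case trade-off within $\F$ is the one between the regret spent on estimating $r_\star$ and the accuracy obtained.

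It is known that information about $r_\star$ helps in model selection \cite{lee21,lee23}, and that $r_\star$ or related quantities can sometimes be estimated before a good policy can be learned \cite{kong,fkl}. Our upper bound is a short argument that joins this idea to regret balancing \cite{balancing}. The main contribution is the converse, which to our knowledge is new. It is not clear in advance that a converse should hold. A combiner that knows $\A_1$ and $\A_2$ only has to handle the environments in which one of them does well, and these may form a tiny part of $\F$. An estimator has to handle all of $\F$, which may be far too large to learn. We show that whenever $r_\star$ is hard to estimate, $\F$ contains a subclass that can be \emph{learned} for roughly the price of \emph{detecting} it. The proof uses two tools from information theory, random coding \cite{shannon} and soft covering \cite{hanverdu,cuff}, the second in a form that is uniform over adaptive experiments.

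General theories of bandit complexity, such as that of the decision-estimation coefficient \cite{dec}, have a gap between their upper and lower bounds that grows with the entropy of $\F$. Such a gap can hide the entire difference between estimating $r_\star$ and learning a policy, so it is important that (\ref{eqn:informal}) has none. In particular, (\ref{eqn:informal}) turns lower bounds from the literature on functional estimation into lower bounds for model selection.

Section \ref{sec:setup} fixes the model. Section \ref{sec:combiner} gives the combiner and Section \ref{sec:converse} the converse. Section \ref{sec:convex} treats convex classes. Section \ref{sec:examples} computes the overhead in two examples and shows that the converse fails without the fallback. Full proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

Contexts $c_t$ are drawn i.i.d.\ from a distribution $\mathcal D$ on a standard Borel space $C$. There is a set $A$ of actions, a space $X$ of policies $x:C\to A$, and a set $Y$ of outcomes, each carrying a known reward in $[0,1]$. An \emph{environment} $f$ specifies a distribution $f(\cdot\mid c,a)$ on $Y$ for every $c$ and $a$. In round $t$ the learner picks $x_t$, sees $c_t$, takes the action $a_t=x_t(c_t)$, and observes $y_t\sim f(\cdot\mid c_t,a_t)$, whose reward is $\hat r_t$. We write $r_f(x)$ for the mean reward of $x$ and $r_\star(f)=\max_{x\in X}r_f(x)$, assuming the maximum is attained. The environment belongs to a known class $\F$, whose minimax expected regret over $T\ge2$ rounds is $R^\star_T(\F)$.

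In the problem \emph{with fallback} $v\in[0,1]$, the learner may instead spend any round collecting the known reward $v$ and observing nothing. Regret is then measured against $r_\star^v=\max(r_\star,v)$, for base algorithms and combiners alike. The ordinary problem is the case $v=0$. The \emph{overhead} $\Gamma_T(\F)$ is the infimum of the $G\ge\sqrt T$ with the following property: for every $v$ and every two algorithms $\A_1,\A_2$, some algorithm satisfies (\ref{eqn:ideal}) in every $f\in\F$. That algorithm may depend on $v$, $\A_1$ and $\A_2$ in any way.

For $P,Q\ge1$, we call $\F$ \emph{$(P,Q)$-estimable} if for each $\epsilon\in[Q/T,1]$ there is a procedure for the ordinary problem which, in every $f\in\F$,
\begin{itemize}
\item stops after at most $P/\epsilon$ rounds,
\item has expected regret at most $P$ over the rounds it plays, and
\item outputs a number within $\epsilon$ of $r_\star(f)$ with probability at least $2/3$.
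\end{itemize}
Let $V_T(\F)$ be the infimum of the $H\ge\sqrt T$ for which $\F$ is $(H,H)$-estimable.

One way to estimate $r_\star$ is to run a good learner and average its rewards. By the inequalities of Markov and Chebyshev, this shows that
\begin{align}
V_T(\F)=O\big(R^\star_T(\F)+\sqrt T\big).\label{eqn:learn}
\end{align}
Likewise, a learner with expected regret $B\sqrt t$ at all times, $B\ge1$, makes $\F$ $(P,Q)$-estimable with $PQ=O(B^2T)$. This is the curve that appears in (\ref{eqn:prior}). An estimator can do better by stopping without ever finding a good policy.

\subsection{Assumptions}

We take $A$ and $Y$ to be finite, each with at least two elements, and regard $\mathcal D$ as a known part of the setting. We also assume that $\F$ is totally bounded for the distance
\begin{align*}
\rho(f,f')=\E_{c\sim\mathcal D}\max_{a}\mathrm{TV}\big(f(\cdot\mid c,a),f'(\cdot\mid c,a)\big).
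\end{align*}
This is automatic when $C$ is finite. Replacing $f$ by $f'$ moves each mean reward by at most $\rho(f,f')$, and the law of an $n$-round run by at most $n\rho(f,f')$. We use this only to apply the minimax theorem on a finite net, and no bound depends on the size of the net. We assume nothing about the base algorithms. Logarithms are natural, and
\begin{align*}
L=\big\lceil L_0+\log T+\log\log(|A||Y|)\big\rceil,
\end{align*}
where $L_0$ is a sufficiently large absolute constant.

\section{Balancing Against an Estimated Value}\label{sec:combiner}

Algorithm \ref{alg:combiner} first estimates $r_\star$ at finer and finer scales, stopping early if the fallback turns out to be optimal. This yields a lower confidence bound $\ell$ on $r_\star^v$, and hence an estimate $D_i$ of the regret that each base algorithm has accumulated. The algorithm takes turns among the base algorithms whose regret may still be below $P$. When there are none, it advances the one with the smallest estimated regret.

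\begin{algorithm}[ht]
\caption{Estimate, then Balance}\label{alg:combiner}
\begin{algorithmic}
\STATE {\bfseries Input:} base algorithms $\A_1,\dots,\A_N$, estimators for $\F$, numbers $P,Q,v,T$.
\FOR{$j=\lfloor\log_2(T/Q)\rfloor,\dots,1,0$}
\STATE Run the estimator for $\epsilon=2^jQ/T$ independently $\lceil36\log T\rceil$ times. Let $\bar r$ be the median.
\STATE Set $\ell=\max(v,\bar r-\epsilon)$. Leave the loop if $\bar r+\epsilon\le v$.
\ENDFOR
\STATE Set $w=\sqrt{2T\log(2NT)}$, and $n_i=s_i=0$ for all $i$.
\FOR{each remaining round}
\STATE Set $D_i=n_i\ell-s_i$ for all $i$, and $I=\{i:D_i\le P+w\}$.
\STATE If $I\neq\emptyset$, choose $i\in I$ with the least $n_i$. Otherwise choose $i$ with the least $D_i$.
\STATE Let $\A_i$ play the round and see the feedback. Add $1$ to $n_i$ and add the reward to $s_i$.
\STATE Set $\ell=\max(\ell,(s_i-w)/n_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

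Play ends after $T$ rounds even if the first loop is unfinished. As in \cite{cdp}, we view each $\A_i$ as having its own $T$-round run, of which the combiner reveals a prefix. Let $R_i(n)$ be the regret of the first $n$ rounds of that run.

\begin{Theorem}\label{thm:combiner}
Suppose $\F$ is $(P,Q)$-estimable, with $P\ge\sqrt T$ and $Q\le T$. Fix any base algorithms, any $v$ and any $f\in\F$, and let $\bar R=\E[\min_iR_i(T)]$. Then Algorithm \ref{alg:combiner} satisfies
\begin{align*}
\E[\regret]\le N\bar R+2Q\min\big(1,\bar R/P\big)+O\big(P\log^2T+NP\sqrt{\log(NT)}\big).
\end{align*}
\end{Theorem}

The proof is in Appendix \ref{app:combiner}. With $P=Q$ the bound is $N\bar R+\tilde O(NV_T(\F))$. No regret bounds for the base algorithms are needed, and their regret curves may have any shape.

\section{From Combiners to Estimators}\label{sec:converse}

Our main theorem says that a guarantee like that of Theorem \ref{thm:combiner} is possible only if $r_\star$ can be estimated. It needs only the case of two base algorithms, one of which always takes the fallback.

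\begin{Theorem}\label{thm:converse}
There is an absolute constant $K$ such that the following holds with $\Lambda=KL^6$. Let $\sqrt T\le P\le Q$. Suppose that for every $v\in[0,1]$ and every algorithm $\A$, there is an algorithm for the problem with fallback $v$ whose expected regret is
\begin{itemize}
\item at most $P$ in every $f\in\F$ with $r_\star(f)\le v$, and
\item at most $Q$ in every $f\in\F$ in which $\A$ has expected regret at most $\Lambda P$.
\end{itemize}
Then $\F$ is $(\Lambda P,240Q)$-estimable.
\end{Theorem}

In the other direction, if $\F$ is $(P,Q)$-estimable then Theorem \ref{thm:combiner} supplies this hypothesis with $(\tilde O(P),\tilde O(Q))$ in place of $(P,Q)$. So the two trade-off curves coincide up to powers of $L$. At the balanced point we obtain (\ref{eqn:informal}).

\begin{Corollary}\label{cor:main}
For every class $\F$,
\begin{align*}
\Omega\big(V_T(\F)/L^6\big)\le\Gamma_T(\F)\le O\big(V_T(\F)\log^2T\big).
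\end{align*}
If the factor $2$ in (\ref{eqn:ideal}) is relaxed to $\kappa\ge2$, the overhead is still $\Omega(V_T(\F)/(\kappa L^6))$.
\end{Corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:combiner} with $N=2$ and $P=Q$. If overhead $G$ is possible with factor $\kappa$, combine $\A$ with the algorithm that always takes the fallback. This gives the hypothesis of Theorem \ref{thm:converse} with $P=G$ and $Q=(\kappa\Lambda+1)G$.
\end{proof}

In particular, in the worst case over pairs of algorithms, a single black-box combiner is nearly as good as combiners tailored to each pair.

\begin{proof}[Proof sketch of Theorem \ref{thm:converse}]
By a bisection argument it is enough to test cheaply whether $r_\star$ is low or high. By the minimax theorem we may assume that high environments are drawn from a known prior $\mu$. Place the fallback between the low and high values. For any \emph{learnable} set $S$ of high environments, the hypothesis gives a cheap test of $S$ against all low environments: run the combiner and see whether it stays with the fallback. We call cheap tests that rarely raise a false alarm \emph{probes}.

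Suppose a sequence of polylogarithmically many probes can extract $I$ nats of information about $f\sim\mu$. Draw about $e^I$ environments from $\mu$, as one draws a random code. The sequence identifies a fair share of them, so that share is learnable, and a \emph{single} probe detects it. However, no experiment can tell a sample of size $e^I$ from $\mu$ itself until it has extracted about $I$ nats, even if it is designed after seeing the sample. So this single probe either detects fresh draws from $\mu$, or extracts about as much information as the whole sequence did.

Now suppose that no sequence can extract more than $2I$ nats. While some sequence can still extract $I$ nats, we run the single probe that does the same. This can succeed only about twice, so we soon detect that $r_\star$ is high or reach a posterior from which half as much can be extracted. After $O(L)$ such halvings almost nothing can be extracted, and a separate argument shows that detection must then occur. Appendices \ref{app:lemmas} and \ref{app:converse} give the details.
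\end{proof}

\section{Convex Classes}\label{sec:convex}

Many familiar classes are convex. Examples are Bernoulli bandits on a finite set of arms whose means are unrestricted, linear in given features, Lipschitz, or of bounded norm in a kernel space. For such classes, estimating $r_\star$ is as hard as learning.

\begin{Theorem}\label{thm:convex}
Suppose $\F$ is convex and a finite set $X_\star\subset X$ contains an optimal policy for every $f\in\F$. If $\F$ is $(P,Q)$-estimable, then
\begin{align*}
R^\star_T(\F)=O\big(P\log^2T+P\log|X_\star|+Q\big).
\end{align*}
Consequently $\Gamma_T(\F)$ and $R_T^\star(\F)+\sqrt T$ agree up to a factor polynomial in $L$ and $\log|X_\star|$.
\end{Theorem}

The proof, in Appendix \ref{app:convex}, uses the estimator as an exploration rule in the information-theoretic analysis of \cite{russo}. Convexity plays the same role as in \cite{adversarialdec}. An overhead polynomially below the minimax regret thus requires a nonconvex class or a very large policy space.

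\section{Examples and Optimality}\label{sec:examples}

In the first two examples $A=\{0,1\}$, all measurable policies are allowed, and the outcome $y\in\{\pm1\}$ has reward $(1+y)/2$. Action $0$ returns a fair coin, so only action $1$ is informative. The proofs are in Appendix \ref{app:examples}.

\subsection{Gaussian Contexts}

Let $c\sim\mathcal N(0,I_d)$. Action $1$ follows the probit model $y=\mathrm{sign}(\langle\theta,c\rangle+\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\|\theta\|\le1$. Estimation of $r_\star$ from about $\sqrt d$ samples was studied for linear rewards in \cite{kong}. Here we must also control the regret of the estimator.

\begin{Corollary}\label{cor:gauss}
Let $d\le T^2$ and $1\le Q\le T/20$. The least $P$ for which this class is $(P,Q)$-estimable is $\tilde\Theta(\sqrt d\,T/Q)$. Moreover
\begin{align*}
\Gamma_T(\F)=\tilde\Theta\big(d^{1/4}\sqrt T\big),\qquad\text{whereas}\qquad R^\star_T(\F)=\Theta\big(\min(T,\sqrt{dT})\big).
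\end{align*}
\end{Corollary}

So in this setting any algorithms with regret at least $d^{1/4}\sqrt T$ can be combined at the cost of a factor $\tilde O(N)$. This remains useful for $T\ll d\ll T^2$, where the class itself cannot be learned. As an illustration, let $\theta$ be a $p\times p$ matrix. If its rank is at most $k$, EXP4 \cite{exp4} on a net of policies has regret $\tilde O(\sqrt{kpT})$. The overhead is $\tilde O(\sqrt{pT})$, so combining over $k=1,2,4,\dots$ retains this rate for every rank at once. Tuning (\ref{eqn:prior}) to retain it for rank one gives only $\tilde O(k\sqrt{pT})$.

\subsection{Finitely Many Contexts}

Now let $c$ be uniform on $\{1,\dots,d\}$, and let action $1$ have $\E[y\mid c]=\theta_c$ for an arbitrary $\theta\in[-1,1]^d$. There are $2^d$ policies, so Theorem \ref{thm:convex} says nothing useful. But $r_\star$ behaves like the $\ell_1$ norm of $\theta$, which is known to be hard to estimate \cite{lns,cailow}. Corollary \ref{cor:main} converts this into a lower bound for combining, with no need to construct the base algorithms.

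\begin{Corollary}\label{cor:tabular}
For this class and $d\le T$, we have $\Gamma_T(\F)=\tilde\Theta(\sqrt{dT})$.
\end{Corollary}

\subsection{The Factor $N$ and the Fallback}

Take $k$ arms and no contexts. In $f_j$, arm $j$ pays $1$ and the others pay $0$. In $f_0$, every arm pays $0$.

For $\F=\{f_1,\dots,f_k\}$ the optimal value is known. Let $k=T$, split the arms into $N$ equal groups, and let $\A_i$ search group $i$ and stay with the paying arm if it finds it. The best base algorithm has regret at most $T/N$, while $R_T^\star(\F)=\Omega(T)$. So the factor $N$ multiplying $\bar R$ in Theorem \ref{thm:combiner} has the right order.

For $\F=\{f_0,\dots,f_k\}$ with $k=10T$, any $T$-round procedure run in $f_0$ pulls some arm with probability at most $1/10$. Hence $V_T(\F)\ge T/2$. Yet for $v=0$, the second loop of Algorithm \ref{alg:combiner} with $\ell=1$ and $P=\sqrt T$ has overhead $\tilde O(N\sqrt T)$, because $\ell$ is wrong only in $f_0$, where no algorithm has any regret. So the lower bound in Corollary \ref{cor:main} is false without the fallback.

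\section{Conclusion}

When the learner has a fallback, the cost of combining bandit algorithms is, up to logarithmic factors, the cost of estimating $r_\star$. This reduces the question of \cite{cdp} to a statistical one, and gives both positive and negative answers in natural settings. Two questions remain. Without a fallback, estimability is sufficient but not necessary, and we do not have a characterization. Also, the estimator of Theorem \ref{thm:converse} comes from very large random samples and the minimax theorem. We do not know whether efficient combiners imply efficient estimators.

\begin{thebibliography}{99}
\small
\bibitem{corral} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
\bibitem{smooth} A.~Pacchiano, M.~Phan, Y.~Abbasi-Yadkori, A.~Rao, J.~Zimmert, T.~Lattimore, and C.~Szepesv\'ari. Model selection in contextual stochastic bandit problems. In \emph{NeurIPS}, 2020.
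\bibitem{cdp} A.~Cutkosky, A.~Das, and M.~Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
\bibitem{dynamic} A.~Cutkosky, C.~Dann, A.~Das, C.~Gentile, A.~Pacchiano, and M.~Purohit. Dynamic balancing for model selection in bandits and RL. In \emph{ICML}, 2021.
\bibitem{datadriven} C.~Dann, C.~Gentile, and A.~Pacchiano. Data-driven online model selection with regret guarantees. In \emph{AISTATS}, 2024.
\bibitem{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.
\bibitem{marinov} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.
\bibitem{zhu} Y.~Zhu and R.~Nowak. Pareto optimal model selection in linear bandits. In \emph{AISTATS}, 2022.
\bibitem{combining} A.~Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019.
\bibitem{rumi} A.~Rumi, A.~Jacobsen, N.~Cesa-Bianchi, and F.~Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916, 2026.
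\bibitem{lee21} J.~N. Lee, A.~Pacchiano, V.~Muthukumar, W.~Kong, and E.~Brunskill. Online model selection for reinforcement learning with function approximation. In \emph{AISTATS}, 2021.
\bibitem{lee23} J.~N. Lee, W.~Kong, A.~Pacchiano, V.~Muthukumar, and E.~Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv preprint, 2023.
\bibitem{kong} W.~Kong, G.~Valiant, and E.~Brunskill. Sublinear optimal policy value estimation in contextual bandits. In \emph{AISTATS}, 2020.
\bibitem{fkl} D.~J. Foster, A.~Krishnamurthy, and H.~Luo. Model selection for contextual bandits. In \emph{NeurIPS}, 2019.
\bibitem{balancing} Y.~Abbasi-Yadkori, A.~Pacchiano, and M.~Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
\bibitem{shannon} C.~E. Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1(1), 1957.
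\bibitem{hanverdu} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.
\bibitem{cuff} P.~Cuff. Soft covering with high probability. In \emph{ISIT}, 2016.
\bibitem{dec} D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. In \emph{COLT}, 2023.
\bibitem{russo} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{adversarialdec} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.
\bibitem{exp4} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
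\bibitem{cailow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2), 2011.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:combiner}}\label{app:combiner}

\begin{Lemma}\label{lem:first}
The first loop of Algorithm \ref{alg:combiner} has expected regret $O(P\log^2T)$. If run to completion, it ends with $r_\star^v-2Q/T\le\ell\le r_\star^v$ with probability at least $1-1/T$.
\end{Lemma}
\begin{proof}
By Hoeffding's inequality each median is within its $\epsilon$ of $r_\star$, except with probability $T^{-2}$. So all medians are accurate with probability at least $1-1/T$, and then $\ell$ is as claimed.

Regret against $r_\star^v$ equals regret against $r_\star$ plus $(v-r_\star)_+$ per round. The first part has expectation at most $P$ for each of the $O(\log^2T)$ runs. If all medians are accurate, the loop reaches scale $\epsilon$ only when $v-r_\star\le4\epsilon$. (For the first scale this holds because $\epsilon>1/2$.) The second part is then at most $4P$ per run. The failure event contributes at most $T\cdot(1/T)$.
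\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:combiner}]
By the maximal form of Azuma's inequality, with probability at least $1-1/T$ we have
\begin{align*}
|n_ir_\star^v-s_i-R_i(n_i)|\le w
\end{align*}
for all $i$ throughout the second loop. Assume this and the event of Lemma \ref{lem:first}. Then $\ell$ never exceeds $r_\star^v$, and so
\begin{align*}
D_i\le R_i(n_i)+w,\qquad R_i(n_i)\le D_i+w+n_i(r_\star^v-\ell).
\end{align*}
Let $R=R_J(T)=\min_iR_i(T)$. The chosen index $i$ has $D_i\le\max(P+w,D_J)\le\max(P,R)+w$. Using the values of $n_i$ and $\ell$ at the last time $i$ is chosen, the total regret of $\A_i$ is therefore at most
\begin{align*}
\max(P,R)+2w+1+n_i(r_\star^v-\ell).
\end{align*}
The last terms sum to at most $2Q$. If $R\le P$ we can say more. Then $J\in I$ at all times, so $n_i\le n_J$ whenever $i$ is chosen. The update of $\ell$ gives $n_J(r_\star^v-\ell)\le P+2w$, so each last term is at most $P+2w$. In either case, the regret of the second loop is at most
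\begin{align*}
NR+N(2P+4w+1)+2Q\,\one[R>P].
\end{align*}
Take expectations, use $\Prob[R>P]\le\min(1,\bar R/P)$, and add the regret from Lemma \ref{lem:first}. The failure events add at most $2$.
\end{proof}

\section{Lemmas for Theorem \ref{thm:converse}}\label{app:lemmas}

Assume the hypothesis of Theorem \ref{thm:converse}. Note that $T\log(|A||Y|)\le e^L$. Since $L\ge L_0$, each fixed polynomial in $L$ that appears below is much smaller than $e^L$. Set
\begin{align*}
\gamma=\frac1{40L},\qquad\eta=\frac\gamma{16},\qquad m=\frac3{\eta\gamma}=O(L^2),\qquad W=K_0LP,
\end{align*}
where the absolute constant $K_0$ is fixed in Lemma \ref{lem:probe} and does not depend on $K$.

Fix $b\ge0$ and $u\ge80Q/T$ with $b+2u\le1$. Call $f\in\F$ \emph{low} if $r_\star(f)\le b$, and \emph{high} if $b+u\le r_\star(f)\le b+2u$. A set of high environments is \emph{learnable} if one algorithm has expected regret at most $\Lambda P$ in all of them. Algorithms built below are cut off after $T$ rounds, which can only reduce their regret.

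A \emph{probe} is a randomized procedure that plays some rounds of the ordinary problem and then either \emph{fires} or does not, subject to two conditions:
\begin{itemize}
\item on every run it plays at most $n_0=\lfloor W/u\rfloor$ rounds and ends with $\sum_t(b-\hat r_t)\le W$;
\item in every low environment it fires with probability at most $e^{-L}$.
\end{itemize}
We have $n_0\le K_0LT$. By optional stopping, a probe has expected regret at most $W+2un_0\le3W$ whenever $r_\star\le b+2u$. A \emph{chain} runs probes one after another, choosing each from the history so far. It fires if any of its probes fires.

The next lemma is the only place where the hypothesis is used.

\begin{Lemma}\label{lem:probe}
For every learnable set $S$, some probe fires with probability at least $1-e^{-L}$ in each $f\in S$.
\end{Lemma}
\begin{proof}
Apply the hypothesis with $v=b+u/2$ and an algorithm $\A$ that learns $S$. A \emph{trial} runs the resulting algorithm, simulating its fallback rounds and really playing the others. The trial stops with an alarm as soon as the number of real rounds reaches $40P/u$, or the sum of $b-\hat r_t$ over real rounds exceeds $40P$.

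In a low environment the regret of the algorithm is the sum of $v-r_f(x_t)$ over real rounds. Each term is at least $u/2$ and at least $b-r_f(x_t)$. An alarm therefore requires that the regret reach $20P$, or that the martingale $\sum_t(r_f(x_t)-\hat r_t)$ reach $20P\ge20\sqrt T$. By the inequalities of Markov and Kolmogorov this has probability at most $1/20+1/400$.

In $f\in S$, a trial without an alarm has at most $40P/u\le T/2$ real rounds. Each fallback round costs at least $u/2$, so the regret is at least $uT/4\ge20Q$. This has probability at most $1/20$.

Run $O(L)$ independent trials and fire if most of them raise an alarm. Each trial has at most $41P/u$ real rounds and ends with $\sum_t(b-\hat r_t)\le41P$. So this is a probe if $K_0$ is large enough.
\end{proof}

A \emph{prior} $\mu$ is a finitely supported distribution on high environments, and $\Prob_\mu$ is the joint law of $f\sim\mu$ and a run in $f$. For a transcript $z=(c_s,a_s,y_s)_{s\le t}$ put
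\begin{align*}
p_f(z)=\prod_{s\le t}f(y_s\mid c_s,a_s),\qquad p_\mu(z)=\E_{f\sim\mu}\,p_f(z),\qquad\lambda_f(z)=\frac{p_f(z)}{p_\mu(z)},
\end{align*}
with $0/0=0$. Thus $\lambda_f$ is the ratio of the posterior weight of $f$ to its prior weight. We say that a run \emph{gains $I$} if $\lambda_f(z)\ge e^I$ for the true $f$ and some prefix $z$ of the transcript. A prior $\mu$ is \emph{$I$-responsive} if there is a probe with
\begin{align*}
\Prob_\mu[\text{the probe fires or gains }I]>\eta.
\end{align*}

Let $z_t$ be the transcript of the first $t$ rounds of any procedure. For priors $\mu$ and $\nu$, the ratio $p_\nu(z_t)/p_\mu(z_t)$ is a nonnegative supermartingale under $\Prob_\mu$. Ville's inequality gives
\begin{align}
\Prob_\mu\big[\exists t:\ p_\nu(z_t)\ge e^Ip_\mu(z_t)\big]\le e^{-I}.\label{eqn:ville}
\end{align}
In the same way $1/\lambda_f(z_t)$ is a nonnegative supermartingale under $\Prob_f$. So after any stopping time, $\log\lambda_f$ falls by $L$ or more with probability at most $e^{-L}$.

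We now prove the soft covering step. Subsets of a sample are counted by their indices.

\begin{Lemma}\label{lem:cover}
Let $I>0$ and $k\ge e^{I+7L}$, and draw $f_1,\dots,f_k$ independently from $\mu$. If the largest learnable subset of the sample has expected size at least $4\eta k$, then $\mu$ is $I$-responsive.
\end{Lemma}
\begin{proof}
The probe given by Lemma \ref{lem:probe} depends on the sample, so we need a comparison with $\mu$ that holds for all probes at once. We obtain it from a union bound over transcripts.

Fix the contexts $c_1,\dots,c_{n_0}$. A transcript is then an element $z$ of $(A\times Y)^t$ with $t\le n_0$. Define
\begin{align*}
\phi_f(z,\mathrm{fire})&=\lambda_f(z)\,\one\big[\lambda_f(z')<e^I\text{ for all prefixes $z'$ of $z$, including $z$}\big],\\
\phi_f(z,a)&=\phi_f(z,\mathrm{fire})\sum_{y\in Y}f(y\mid c_{t+1},a)\,\one\big[\lambda_f(z,a,y)\ge e^I\big]\qquad(a\in A,\ t<n_0).
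\end{align*}
These numbers lie in $[0,e^I]$. Any random variable $U\in[0,1]$ has $\E e^{U}\le e^{2\E U}$. So for each $z$ and each move $a\in A\cup\{\mathrm{fire}\}$, Chernoff's method shows that
\begin{align}
\frac1k\sum_{j=1}^k\phi_{f_j}(z,a)\le2\,\E_{f\sim\mu}\,\phi_f(z,a)+e^{-3L}\label{eqn:chernoff}
\end{align}
fails with probability at most $\exp(-ke^{-I-3L})\le\exp(-e^{4L})$. There are at most $(|A||Y|)^{n_0+2}\le\exp(e^{2L})$ pairs $(z,a)$. Hence (\ref{eqn:chernoff}) holds for all of them with probability at least $1-e^{-L}$.

Once its coins are also fixed, a probe is a decision tree. Let $h(f)$ be the probability that this tree fires or gains $I$ in $f$. Splitting according to the first time at which $\lambda_f\ge e^I$ gives
\begin{align*}
h(f)=\sum_zp_\mu(z)\,\phi_f(z,a(z)),
\end{align*}
where $z$ ranges over internal nodes and firing leaves, and $a(z)$ is the move made at $z$. The weights $p_\mu(z)$ sum to at most $1$ at each depth, and so to at most $n_0+1\le e^{2L}$ in total. When (\ref{eqn:chernoff}) holds for all pairs, every tree therefore satisfies
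\begin{align*}
\frac1k\sum_{j=1}^kh(f_j)\le2\,\E_{f\sim\mu}\,h(f)+e^{-L}.
\end{align*}
Apply this to the probe that Lemma \ref{lem:probe} assigns to a largest learnable subset, and average over the sample, the contexts and the coins. We get
\begin{align*}
4\eta(1-e^{-L})\le2\sup_{\text{probes}}\Prob_\mu[\text{the probe fires or gains }I]+2e^{-L},
\end{align*}
so the supremum exceeds $\eta$.
\end{proof}

We have two ways to find learnable subsets. The first handles small samples by divide and conquer.

\begin{Lemma}\label{lem:base}
Every prior is $13L$-responsive.
\end{Lemma}
\begin{proof}
Suppose $\mu$ is not. Then every probe fires with probability at most $\eta$ under $\Prob_\mu$. We show by induction on $j\le30L$ that a sample of size $2^j$ has a subset of expected size at least $(1-j\eta)2^j$ on which some algorithm has expected regret at most $j\cdot O(LW)$. Since this is $O(L^3P)$, the subset is learnable. For $j=0$, play an optimal policy of the single environment.

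For the inductive step, take a sample of size $2^{j+1}$, and let $S'$ and $S''$ be the subsets obtained from its two halves. Take the probe of Lemma \ref{lem:probe} for $S'$. Delete from $S''$ each environment in which this probe fires with probability above $1/2$. The probe is independent of the second half, so by Markov's inequality we delete at most $2\eta2^j$ environments in expectation. Running the probe $O(L)$ times distinguishes $S'$ from what remains of $S''$, with error at most $1/T$. We then run the corresponding algorithm. This adds $O(LW)$ to the regret and completes the induction.

Since $2^{30L}\ge e^{20L}$ and $1-30L\eta\ge4\eta$, Lemma \ref{lem:cover} now shows that $\mu$ is $13L$-responsive, a contradiction.
\end{proof}

The second uses random coding. It replaces a chain by a single probe.

\begin{Lemma}\label{lem:code}
Let $I>0$. If some chain of at most $m$ probes gains $I+8L$ with probability at least $\gamma$ under $\Prob_\mu$, then $\mu$ is $I$-responsive.
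\end{Lemma}
\begin{proof}
Draw $k=\lceil e^{I+7L}\rceil$ environments from $\mu$. To \emph{decode}, run the chain, and output $j$ if it is the only index for which $\lambda_{f_j}$ reaches $e^{I+8L}$. Suppose the true environment is $f_j$. Averaged over the sample, the run has law $\Prob_\mu$ and is independent of each $f_{j'}$ with $j'\ne j$. By (\ref{eqn:ville}), decoding is correct with probability at least $\gamma-(k-1)e^{-I-8L}\ge\gamma/2$. Given the sample, let $S$ consist of the $f_j$ that are decoded correctly with probability at least $\gamma/4$. Then $\E|S|\ge\gamma k/4=4\eta k$.

To learn $S$, decode $k'=4L/\gamma$ times independently. In each $f\in S$, the outputs include the true environment except with probability $e^{-L}\le1/T$. Then run UCB with one arm for an optimal policy of each output. The expected regret is
\begin{align*}
O\big(k'mW+\sqrt{k'T\log T}\big)=O(L^5P).
\end{align*}
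So $S$ is learnable, and Lemma \ref{lem:cover} applies.
\end{proof}

Finally we carry out the halving argument. For $j\ge0$ put
\begin{align*}
I_j=(12+2^j)L,\qquad G_j=2I_j-4L=I_{j+1}+8L.
\end{align*}
Call $\mu$ \emph{$j$-quiet} if every chain of at most $m$ probes gains $G_j$ with probability less than $\gamma$ under $\Prob_\mu$.

\begin{Lemma}\label{lem:halve}
If $\mu$ is $j$-quiet, some chain of at most $(j+1)m$ probes fires with probability greater than $1-2(j+1)\gamma$ under $\Prob_\mu$.
\end{Lemma}
\begin{proof}
We use induction on $j$, and begin by defining a phase of at most $m$ probes. Let $E_s$ be the event that after $s$ probes, none has fired and the run has not gained $G_j$. This event depends on the unknown $f$. Nevertheless, the learner can compute the law $\nu_s$ of $f$ given the history and $E_s$. For $s=0,\dots,m-1$, the phase \emph{halts} if $E_s$ has conditional probability zero or $\nu_s$ is not $I_j$-responsive. Otherwise it runs a probe witnessing that $\nu_s$ is $I_j$-responsive.\footnote{These choices can be made measurably. All priors that arise are supported on the finite support of $\mu$, the laws of runs in these environments form a separable set in total variation, and the inequalities to be witnessed are strict. So we can take the first suitable probe, or later the first suitable chain, from a countable list.}

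Let $B_s$ be the event that $E_s$ holds and probe $s+1$ is run. We first show that $\Prob_\mu[B_{m-1}]\le\gamma$. Say that a probe \emph{rises} if at some moment during it, $\log\lambda_f$ is at least $I_j-L$ above its value at the start of the probe. Say that step $s$ \emph{succeeds} if $B_s$ holds and probe $s+1$ fires or rises.

Condition on the history and on $B_s$, so that $f\sim\nu_s$. With probability above $\eta$, the probe fires or some prefix $z$ of its own transcript has $p_f(z)\ge e^{I_j}p_{\nu_s}(z)$. Along $z$, the quantity $\lambda_f$ is multiplied by $p_f(z)/p_{\mu_s}(z)$, where $\mu_s$ is the ordinary posterior after $s$ probes. By (\ref{eqn:ville}), $p_{\mu_s}<e^Lp_{\nu_s}$ throughout the probe, except with probability $e^{-L}$. Therefore
\begin{align*}
\Prob_\mu[\text{step $s$ succeeds}]\ge(\eta-e^{-L})\,\Prob_\mu[B_s].
\end{align*}

On the other hand, few steps can succeed. Except with probability $2e^{-L}$, the process $\log\lambda_f$ never falls by $L$ from its initial value $0$, nor later from its value at the first rise. It is then at least $I_j-2L$ at the first rise, at least $I_j-3L$ afterwards, and at least $2I_j-4L=G_j$ at a second rise. So a second rise, like a firing, rules out all later events $E_s$, and at most two steps succeed. Since the events $B_s$ decrease,
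\begin{align*}
m\,\Prob_\mu[B_{m-1}]\le\sum_{s<m}\Prob_\mu[B_s]\le\frac{2+2me^{-L}}{\eta-e^{-L}}\le\frac3\eta=m\gamma .
\end{align*}

Because $\mu$ is $j$-quiet, the phase gains $G_j$ with probability less than $\gamma$. So with probability greater than $1-2\gamma$, either a probe fires, or the phase halts at a step $s$ at which $E_s$ holds and $\nu_s$ is not $I_j$-responsive. If $j=0$, Lemma \ref{lem:base} excludes the second case and we are done. If $j\ge1$, Lemma \ref{lem:code} shows that such a $\nu_s$ is $(j-1)$-quiet, and we continue with the chain that the induction hypothesis gives for $\nu_s$. Given the history and $E_s$, that chain fails to fire with probability less than $2j\gamma$. Adding the two failure probabilities proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

We first construct a test for fixed $b$ and $u$ as in Appendix \ref{app:lemmas}. With contexts and coins fixed, a chain of at most $m$ probes is a tree with at most $|Y|^{mn_0+1}\le\exp(e^{2L})$ nodes. A node $z$ is reached with probability $p_\mu(z)$, and gaining $I$ at $z$ forces $p_\mu(z)\le e^{-I}$. So the chain gains $I$ with probability at most $\exp(e^{2L}-I)$. Since $G_{3L}\ge2e^{2L}$, every prior is $3L$-quiet.

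By Lemma \ref{lem:halve}, every prior has a chain of at most $M=(3L+1)m=O(L^3)$ probes that fires with probability at least $4/5$. A random choice among such chains is again such a chain. By the minimax theorem, for any finite set of high environments there is one chain that fires with probability at least $3/4$ in each of them. Taking the set to be a fine enough net, we obtain a chain that fires with probability at least $2/3$ in \emph{every} high environment. In every low environment it fires with probability at most $Me^{-L}\le1/3$.

A majority vote over $O(L)$ repetitions now tells low from high with error at most $e^{-3L}$. This test plays $O(LMW/u)=O(L^5P/u)$ rounds. Its expected regret is $O(L^5P)$ whenever $r_\star\le b+2u$.

Now let $\epsilon\ge240Q/T$. We maintain an interval $[b-u,b+2u]$, initially $[0,1]$. While its length exceeds $\epsilon$, so that $u\ge80Q/T$, we run the test for $b$ and $u$. If the answer is ``high'' we keep $[b,b+2u]$, and otherwise we keep $[b-u,b+u]$. At the end we output any point of the interval.

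If the interval contains $r_\star$, the next one does too, except with probability $e^{-3L}$. There are $O(L)$ steps, so the output is within $\epsilon$ of $r_\star$ with probability at least $2/3$. The values of $u$ decrease geometrically and exceed $\epsilon/3$, so the total number of rounds is $O(L^5P/\epsilon)$, which is $O(L^5T)$. Steps whose interval contains $r_\star$ have total expected regret $O(L^6P)$. The other steps contribute $O(Le^{-3L}\cdot L^5T)=O(1)$. For $K$ large enough, $\F$ is therefore $(\Lambda P,240Q)$-estimable.\qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Write $d^2_{f,g}(c,a)=\sum_y\big(\sqrt{f(y\mid c,a)}-\sqrt{g(y\mid c,a)}\big)^2$ for the squared Hellinger distance.

\begin{Lemma}\label{lem:hellinger}
Suppose that for a procedure of bounded length, an event $E$ has probability at least $2/3$ in $g$ and at most $1/3$ in $f$. Then $Z=\sum_td^2_{f,g}(c_t,a_t)$ satisfies $\E_gZ\ge1/216$.
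\end{Lemma}
\begin{proof}
Stop the procedure just before the sum would exceed $\beta=1/36$, and fix the contexts and coins. We claim that in any tree whose path sums are at most $\beta$, the two laws of the leaf have Hellinger affinity at least $1-\beta/2$. Indeed, if the root contributes $d^2$, then by induction on depth the affinity is at least $(1-d^2/2)(1-(\beta-d^2)/2)\ge1-\beta/2$. The stopped runs are thus within $\sqrt\beta=1/6$ in total variation. It follows that $\Prob_g[E,\ Z\le\beta]\le1/3+1/6$, and so $\Prob_g[Z>\beta]\ge1/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
We may assume $Q\le T$. Use Lemma \ref{lem:first} with $v=0$, and round $\ell$ down to a multiple of $Q/T$. It remains to learn the class $\{f\in\F:\ell\le r_\star(f)\le\ell+3Q/T\}$. By the minimax theorem on a fine net, it suffices to bound the Bayesian regret for each finitely supported prior on this class.

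Let $x_\star\in X_\star$ be an optimal policy of the random environment. In a given round, let $g$ be the posterior mean environment, and let $f_x$ be the posterior mean given $x_\star=x$. By convexity both lie in $\F$. Also $r_\star(f_x)\ge r_{f_x}(x)\ge\ell$. Put $\epsilon=(\ell-r_\star(g))/3$.

If $\epsilon<Q/T$, play an optimal policy of $g$. The posterior expected regret is at most $6Q/T$.

Otherwise, simulate the estimator for accuracy $\epsilon$ in the environment $g$. Pad the simulated run to $n=\lfloor P/\epsilon\rfloor$ rounds with an optimal policy of $g$, and play the policy $x'$ from a uniformly random one of these rounds. The posterior expected regret is at most $3Q/T+3\epsilon+P/n\le3Q/T+5\epsilon$. Lemma \ref{lem:hellinger} applies to $g$ and each $f_x$, with $E$ the event that the estimate is at most $r_\star(g)+\epsilon$. Since KL divergence dominates squared Hellinger distance, the mutual information between $x_\star$ and the data of this round is at least
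\begin{align*}
\E_{x_\star}\E_{x',c}\big[d^2_{f_{x_\star},g}(c,x'(c))\big]\ge\frac1{216n}\ge\frac{\epsilon}{216P}.
\end{align*}

In both cases the regret of the round is at most $6Q/T$ plus $1080P$ times the information obtained about $x_\star$. The expected total information is at most $\log|X_\star|$, so the Bayesian regret is at most $6Q+1080P\log|X_\star|$. The last sentence of the theorem follows from Corollary \ref{cor:main} and (\ref{eqn:learn}).
\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Put $\beta=\theta/\sqrt{1+\|\theta\|^2}$ and $s=\|\beta\|\le1/\sqrt2$. For a unit vector $w$, let $x_w$ take action $1$ when $\langle w,c\rangle>0$. The signs of two standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Hence
\begin{align*}
r(x_w)=\frac12+\frac{\arcsin\langle w,\beta\rangle}{2\pi},\qquad r_\star=\frac12+\frac{\arcsin s}{2\pi}.
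\end{align*}
The function $\arcsin(\cdot)/2\pi$ is $1$-Lipschitz on the relevant range, so it is enough to estimate $s$.

\emph{Upper bound.} When playing $x_{w_t}$, record $Z_t=\sqrt{2\pi}\,y_tc_t\one[\langle w_t,c_t\rangle>0]$. Under action $1$ we have $\E[yc]=\sqrt{2/\pi}\,\beta$, and the law of $(c,y)$ is invariant under negation. So $Z_t$ has conditional mean $\beta$ whatever $w_t$ is. It is also conditionally $O(1)$-subgaussian in every direction. Choose $w_t$ parallel to the average $\bar Z_{t-1}$ of the earlier records, or arbitrarily if that is zero or undefined. The regret of the round is at most $s-\langle w_t,\beta\rangle\le2\min(s,\|\bar Z_{t-1}-\beta\|)$. A run of $2n$ rounds therefore has expected regret $O(\min(sn,\sqrt{dn}))$.

Let $U$ and $U'$ be the averages of $Z_t$ over the two halves of such a run. Then
\begin{align*}
\langle U,U'\rangle-s^2=\langle U-\beta,\beta\rangle+\langle U,U'-\beta\rangle.
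\end{align*}
Apply subgaussian martingale bounds to the first term, to each coordinate of $U-\beta$, and to the second term given $U$. For a suitable $\iota=O(\log T)$, they show that with probability at least $1-T^{-10}$ the set
\begin{align*}
\mathcal I_n=\Big\{s'\ge0:\ |\langle U,U'\rangle-s'^2|\le\iota\big(s'/\sqrt n+\sqrt d/n\big)\Big\}
\end{align*}
contains $s$. In that case each $s'\in\mathcal I_n$ other than $s$ satisfies
\begin{align*}
|s-s'|\le\frac{\iota}{\sqrt n}+\frac{2\iota\sqrt d}{n(s+s')}.
\end{align*}
Since $s+s'\ge\max(s,|s-s'|)$, the diameter of $\mathcal I_n$ is at most $\epsilon$ as soon as
\begin{align*}
n\ge n_\star=O\Big(\frac{\iota^2}{\epsilon^2}+\frac{\iota\sqrt d}{\epsilon\max(s,\epsilon)}\Big).
\end{align*}
Make fresh runs for $n=1,2,4,\dots$ until the diameter is at most $\epsilon$, and estimate $s$ by the point of $[0,1/\sqrt2]$ nearest to $\mathcal I_n$, breaking ties arbitrarily. Give up if $\mathcal I_n$ is empty or $n$ passes twice the largest possible $n_\star$. This takes $\tilde O(\sqrt d/\epsilon^2)$ rounds. The runs with $n\le2n_\star$ have regret $O(\min(sn_\star,\sqrt{dn_\star}))=\tilde O(\sqrt d/\epsilon)$: use $\sqrt{dn_\star}$ if the first term of $n_\star$ is the larger, and $sn_\star$ otherwise. Later runs occur with probability at most $T^{-10}\le\epsilon$. So $P=\tilde O(\sqrt d\,T/Q)$ suffices.

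\emph{Lower bound.} Let $\epsilon=Q/T$ and $s=13\epsilon$. Compare $\beta=0$ with $\beta$ uniform on the sphere of radius $s$. Their optimal values differ by more than $2\epsilon$. Reveal the outcome of action $1$ in each of $n$ rounds, which only helps the estimator. For independent copies $\beta,\beta'$, the $\chi^2$ divergence between the two laws of the data satisfies
\begin{align*}
1+\chi^2=\E\Big(1+\frac2\pi\arcsin\langle\beta,\beta'\rangle\Big)^n\le\E\cosh\big(n\langle\beta,\beta'\rangle\big)\le\exp\Big(\frac{n^2s^4}{2d}\Big).
\end{align*}
An estimator therefore needs $P/\epsilon=\Omega(\sqrt d/\epsilon^2)$ rounds, which gives $P=\Omega(\sqrt d\,T/Q)$.

Together with $V_T\le T$, these bounds give $V_T(\F)=\tilde\Theta(d^{1/4}\sqrt T)$, and Corollary \ref{cor:main} gives $\Gamma_T(\F)$. The greedy rule above shows that $R_T^\star=O(\min(T,\sqrt{dT}))$. For the matching lower bound, take $e^{\Omega(d)}$ parameters of norm $s$ with pairwise angles at least $\pi/3$, where $s^2$ is a small multiple of $\min(1,d/T)$. The regrets of any policy under two of them sum to $\Omega(s)$, and their KL divergence is $O(s^2)$ per round. Fano's inequality, or the two-point bound when $d$ is small, gives regret $\Omega(sT)$.
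\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tabular}]
Running a two-armed algorithm in each context gives $R_T^\star=O(\sqrt{dT})$. By (\ref{eqn:learn}) and Corollary \ref{cor:main}, it remains to show that $V_T=\tilde\Omega(\sqrt{dT})$. We may assume that $d$ exceeds a large constant, since $V_T\ge\sqrt T$.

We use the following fact \cite{lns,cailow}. For each even $k$ there are two symmetric distributions on $[-1,1]$ with the same first $k$ moments, whose mean absolute values differ by $\Omega(1/k)$. Take $k=O(\log d)$ with $2^k\ge100d$. Take $n=O(T/d+\log d)$ such that with probability at least $0.99$, no context appears more than $n$ times in $T$ rounds. Scale both distributions by $s=1/(2\sqrt n)$, and draw the $\theta_c$ independently from one or the other.

Reveal the outcome of action $1$ in every round. The outcomes at a context seen $n'\le n$ times have density $\sum_{S\subset[n']}\E[\theta_c^{|S|}]\prod_{i\in S}y_i$ with respect to fair coins. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{j>k}(ns^2)^j$. Their total variation distance is thus at most $2^{-k}$. Summing over contexts, the two laws of all the data are within $0.02$.

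Now $r_\star=\frac12+\frac1{2d}\sum_c\max(\theta_c,0)$. Its means under the two priors differ by $\Omega(s/k)$, while its standard deviation under each is at most $s/\sqrt d$. So no procedure with at most $T$ rounds can estimate it to within a small multiple of $s/k$ with probability $2/3$. Therefore $V_T=\Omega(Ts/k)=\tilde\Omega(\sqrt{dT})$.
\end{proof}

\end{document}
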